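\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{result}{Result}

\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Conditional versus Unconditional Functional Central Limit Theorems for Conditional Poisson Sampling Designs and for the Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how conditional and unconditional weak convergence of empirical processes are related when no measurability is imposed on the index class. Pasquazzi conjectured that outer almost sure conditional weak convergence does not imply unconditional weak convergence. The conjecture is proved here. There is a Vapnik--Chervonenkis class of Borel subsets of the line for which the conditional limit theorems for conditional Poisson sampling and for the bootstrap hold under every law, while the unconditional ones fail under every law that is not purely atomic. Hence the Gin\'e--Zinn characterization of Donsker classes is false without measurability. For classes with a square integrable envelope, necessary and sufficient conditions are given for both modes of convergence. Conditional convergence is shown to imply the central limit theorem outside a set of inner probability zero. It implies the Donsker property if and only if one real statistic, the supremum norm of the empirical process, is asymptotically measurable. For classes with a coanalytic parameter set the implication is independent of the ZFC axioms.
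\end{abstract}

\section{Introduction}

Pasquazzi \cite{P19} proved functional central limit theorems (FCLTs) for the Horvitz--Thompson empirical process under conditional Poisson sampling (henceforth CPS), refining results of Bertail, Chautru and Cl\'emen\c{c}on \cite{BCC}. His conditional theorems concern the design distribution given the population, and rest on a uniform entropy condition and a Glivenko--Cantelli condition. His unconditional theorems also require a measurability condition. Three matters remain open in \cite{P19}. The entropy condition is kept because no symmetrization argument was at hand for CPS. It is suspected, but not shown, that the entropy condition alone does not suffice. Finally, it is conjectured (Remark 2 and the discussion before Theorem 6) that conditional weak convergence, even outer almost surely, does not imply unconditional weak convergence.

The conjecture reaches beyond survey sampling. Gin\'e and Zinn \cite{GZ} proved that the bootstrap empirical process converges conditionally if and only if the class is Donsker. They assumed that suprema of weighted empirical sums over several derived classes are measurable. In \cite[Theorems 2.9.6, 3.6.1 and 3.6.2]{vdVW} and in \cite{BK}, conditional convergence is instead accompanied by asymptotic measurability of the whole resampled process; see also \cite{DGSV}. The general Donsker theorems for sampling designs in \cite{HW} are stated for countable classes. No example showing that the bootstrap converse needs such hypotheses seems to have been published. The non-measurable class of Durst and Dudley \cite{DD} does not provide one: it violates the law of large numbers, and it will be seen that this already rules out conditional convergence.

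The present paper settles the three matters and identifies what conditional convergence implies on its own.
\begin{itemize}
\item The conditional FCLTs for CPS and for the bootstrap hold for the same classes, which will be called \emph{conditionally Donsker} (Theorem \ref{T:cond}). The unconditional FCLT for CPS holds exactly for Donsker classes (Theorem \ref{T:uncond}).
\item A conditionally Donsker class obeys the uniform law of large numbers (Corollary \ref{C:GC}), and it obeys the central limit theorem outside a set of \emph{inner} probability zero (Theorem \ref{T:inner}).
\item Such a class is Donsker if and only if the supremum norm of its empirical process is asymptotically measurable (Theorem \ref{T:KS}).
\item Such a class need not be Donsker, and its law of large numbers can be arbitrarily slow (Theorem \ref{T:example}). Whether this can happen with a coanalytic parameter set is undecidable (Theorem \ref{T:ZFC}).
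\end{itemize}
Two restrictions apply. A square integrable envelope is assumed throughout, and the necessity statements for CPS require inclusion probabilities bounded away from $0$ and $1$.

Section \ref{S:not} fixes the framework and lists the known results that will be used. Section \ref{S:rad} develops inequalities for Rademacher averages which need no measurability. Section \ref{S:cps} shows how CPS designs can be symmetrized. The positive theorems are proved in Section \ref{S:main}, the counterexample is constructed in Section \ref{S:ex}, and Section \ref{S:def} deals with definable classes.

\section{Notation and Definitions}\label{S:not}

The framework is that of \cite{P19}. The pairs $Z_i=(Y_i,X_i)$ of study and auxiliary values are the coordinate projections of $(\ZZ,P)^\infty$, where $\ZZ=\mathcal{Y}\times\mathcal{X}$ is a product of two measurable spaces. The underlying probability space has one more factor, $[0,1]$ with Lebesgue measure, which is used to draw samples. The symbols $P_d$ and $E_d$ refer to this factor, with the population kept fixed.

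A CPS design of size $n$ selects $s\in\{0,1\}^N$ with $\sum_i s_i=n$ with probability proportional to $\prod_i p_i^{s_i}(1-p_i)^{1-s_i}$. Here $n$ and the $p_i\in(0,1]$ are measurable functions of $X_1,\dots,X_N$. The vector $S$ of inclusion indicators is a measurable function of these variables and of the last coordinate, and $\pi_i:=E_dS_i>0$. A sequence of CPS designs, one for each $N$, is \textbf{regular} if there is an $L>0$ such that $L\le\pi_i\le1-L$ for all $i$ and all large $N$.

Throughout, $\F$ is a class of measurable functions on $\ZZ$ with a finite measurable envelope $F$ such that $PF^2<\infty$. Let $\PP_N$ be the empirical measure of $Z_1,\dots,Z_N$ and let $\GG_N:=\sqrt N(\PP_N-P)$. The \textbf{Horvitz--Thompson empirical process} (HTEP) and the \textbf{bootstrap process} are
\[
\GG_N'f:=\frac1{\sqrt N}\sum_{i=1}^N\frac{S_i-\pi_i}{\pi_i}f(Z_i),\qquad
\widehat\GG_Nf:=\frac1{\sqrt N}\sum_{i=1}^N(M_i-1)f(Z_i),
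\]
where $M_i$ counts the occurrences of $i$ in $N$ independent uniform draws from $\{1,\dots,N\}$.

Let $\HH_N$ be either process. It satisfies \textbf{opCWC} (\textbf{oasCWC}) if, for some tight Borel element $\HH$ of $l^\infty(\F)$,
\[
\sup_{h\in BL_1(l^\infty(\F))}|E_dh(\HH_N)-Eh(\HH)|\to0
\]
in outer probability (outer almost surely). It satisfies \textbf{CWCM} if the design characteristic functions of its finite-dimensional marginals converge in probability (almost surely) to those of some process. For the bootstrap, CWCM holds almost surely by Lindeberg's theorem. For CPS it follows from H\'ajek's theory \cite{Hajek} when the covariances converge; see \cite[Lemma 2]{P19}. For instance, it holds almost surely for simple random sampling with $n/N\to\alpha\in(0,1)$.

The measurable cover of a function $T$ is denoted by $T^*$, and its maximal measurable minorant by $T_*$. The following facts from \cite[Chapter 1.2]{vdVW} will be used freely. Covers are monotone and subadditive. Functions which agree on a measurable set have covers which agree there almost surely. The cover of a function of some coordinates can be chosen to depend on those coordinates only.

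A \textbf{difference class} is a set $\D=\{f-g:\ f,g\text{ lie in the same cell}\}$ associated with a finite partition of $\F$. It defines a random seminorm on $\R^N$ and a bound for it,
\[
|a|_\D:=\sup_{h\in\D}\Big|\sum_{i=1}^Na_ih(Z_i)\Big|\le\omega_N\|a\|_2,\qquad
\omega_N:=\sup_{h\in\D}(N\PP_Nh^2)^{1/2}.
\]
Let $\sigma=(\sigma_1,\dots,\sigma_N)$ be independent symmetric signs and put $\Gamma_N(\D):=E_\sigma|\sigma|_\D$. Consider the conditions
\begin{itemize}
\item[\textbf{CD})] $\inf_\D\limsup_N N^{-1/2}E^*E_\sigma|\sigma|_\D=0$,
\item[\textbf{D})] $\inf_\D\limsup_N N^{-1/2}E_\sigma E^*|\sigma|_\D=0$.
\end{itemize}
The class $\F$ is \textbf{conditionally Donsker} if CD holds. Since $E^*$ is subadditive, D implies CD.

\begin{result}[{\cite[Theorems 1--4]{P19}}]\label{R:cwc}
opCWC (oasCWC) is equivalent to CWCM together with
\begin{itemize}
\item[\textbf{FA})] for every $\epsilon>0$ there is a difference class $\D$ such that $(P_d\{\|\HH_N\|_\D>\epsilon\}-\epsilon)^+\to0$ in outer probability (outer almost surely).
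\end{itemize}
\end{result}
The proof in \cite{P19} applies to any randomization with finitely many outcomes, and hence to the bootstrap.

\begin{result}[{\cite[1.5.4, 1.5.6, 2.3.6, 2.3.12]{vdVW}}]\label{R:wc}
A sequence $\HH_N$ of maps into $l^\infty(\F)$ converges weakly to a tight limit if and only if its marginals converge and for every $\epsilon>0$ some difference class satisfies $\limsup_NP^*\{\|\HH_N\|_\D>\epsilon\}\le\epsilon$. The class $\F$ is Donsker if and only if D holds.
\end{result}

\begin{result}[{\cite[Chapter 4]{LT}, \cite{LO}}]\label{R:rad}
For vectors $v_i$ in a seminormed space and $R=\sum_i\sigma_iv_i$,
\[
E\Big|\sum_it_i\sigma_iv_i\Big|\le\max_i|t_i|\,E|R|\quad\text{(contraction)},\qquad E|R|^2\le2(E|R|)^2.
\]
\end{result}

\begin{result}[{Efron--Stein, \cite[Chapter 3]{BLM}}]\label{R:ES}
Let $T$ be a square integrable function of independent variables. Let $T_i$ be any measurable function which does not involve the $i$th variable, and let $T^{(i)}$ be $T$ with that variable replaced by an independent copy. Then
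\[
\operatorname{Var}T\le\sum_iE(T-T_i)^2\qquad\text{and}\qquad\operatorname{Var}T\le\sum_iE\big[(T-T^{(i)})^+\big]^2.
\]
\end{result}

\section{Rademacher averages without measurability assumptions}\label{S:rad}

The first lemma is modelled on the multiplier inequality and on the almost sure randomization theorem of Ledoux, Talagrand and Zinn (see \cite{LT88} and \cite[Chapter 2.9]{vdVW}). Those results start from the expectation in D. Here only the smaller expectation in CD is available. The proof uses the self-bounding property of Rademacher averages \cite{BLM}, which survives the passage to covers.

\begin{lem}\label{L:as}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ and symmetric with $\|\xi\|_{2,1}:=\int_0^\infty P\{|\xi_1|>t\}^{1/2}dt<\infty$. If $\limsup_NN^{-1/2}E^*\Gamma_N(\D)<\gamma$, then
\[
\limsup_NN^{-1/2}\big(E_\xi|\xi|_\D\big)^*\le\sqrt2\,\|\xi\|_{2,1}\gamma\quad\text{almost surely}.
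\]
\end{lem}

\begin{proof}
For $J\subset\{1,\dots,N\}$ let $\Gamma^\xi(J):=E_\xi|\sum_{i\in J}\xi_ie_i|_\D$, where the $e_i$ are the unit vectors. Define $\Gamma^\sigma(J)$ likewise. Both set functions are increasing and subadditive. Writing $\xi_i=\sigma_i\int_0^\infty I(|\xi_i|>t)\,dt$ gives
\[
E_\xi|\xi|_\D\le\int_0^\infty E_\xi\Gamma^\sigma(\{i:|\xi_i|>t\})\,dt.
\]
The right side is a finite combination of the $\Gamma^\sigma(J)$ with nonrandom nonnegative coefficients. By assumption $E^*\Gamma^\sigma(J)\le\gamma|J|^{1/2}+CI(J\ne\emptyset)$ for some constant $C$. Hence
\begin{equation}\label{E:mult}
E^*E_\xi|\xi|_\D\le\gamma\sqrt N\|\xi\|_{2,1}+CE\max_{i\le N}|\xi_i|=\big(\gamma\|\xi\|_{2,1}+o(1)\big)\sqrt N.
\end{equation}

Put $H:=2FE|\xi_1|$ and $H_i:=H(Z_i)I(H(Z_i)\le\sqrt N)$. Let $T:=\Gamma^\xi(\{i\le N:H(Z_i)\le\sqrt N\})$, and let $T_i$ be the same quantity with the index $i$ removed. Then $T_i\le T\le T_i+H_i$, and the triangle inequality gives $(N-1)T\le\sum_iT_i$. These inequalities pass to covers. Thus $\Delta_i:=T^*-T_i^*$ satisfies $0\le\Delta_i\le H_i$ and $\sum_i\Delta_i\le T^*$. For $V:=\sum_i\Delta_i^2$ the Cauchy--Schwarz inequality yields
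\[
V^2\le T^*\sum_iH_i^3\le\sum_i(T_i^*+\sqrt N)H_i^3 .
\]
Since $T_i^*$ and $H_i$ are independent, (\ref{E:mult}) gives $EV^2=O(N^{3/2}EH_1^3)$.

Let $U:=(T^*-ET^*)^+$. Result \ref{R:ES} gives $EU^2\le EV$. Applied to $U^2$, with $[(T_i^*-ET^*)^+]^2$ as the $i$th comparison function, it gives $\operatorname{Var}U^2\le4EU^2V$. Therefore
\[
EU^4\le EV^2+4(EU^4\,EV^2)^{1/2},
\]
and so $EU^4\le18EV^2$. For each $\eta>0$ it follows that
\[
P\{U>\eta\sqrt N\}=O\big(N^{-1/2}PH^3I(H\le\sqrt N)\big).
\]
Because $PH^2<\infty$, these bounds are summable along $N=2^k$, and so are the probabilities $NP\{H>\sqrt N\}$. The Borel--Cantelli lemma and (\ref{E:mult}) prove the claim along $N=2^k$, without the factor $\sqrt2$. Monotonicity in $N$ takes care of the other values of $N$.
\end{proof}

\begin{cor}[Laws of large numbers]\label{C:GC}
A conditionally Donsker class $\F$ is totally bounded in $L_2(P)$. Moreover, the supremum of $|\PP_N-P|$ over $\F$ and over $\{(f-g)^2:f,g\in\F\}$ goes to zero outer almost surely and in outer mean.
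\end{cor}

\begin{proof}
Given $\gamma>0$, choose $\D$ as in Lemma \ref{L:as}. Result \ref{R:rad} gives $\omega_N\le\sqrt2\,\Gamma_N(\D)$, so that $\limsup_N\omega_N^*/\sqrt N\le2\gamma$ almost surely. By the strong law, $(Ph^2)^{1/2}\le2\gamma$ for every $h\in\D$. Choose one representative in each cell. Almost surely, for large $N$, every $f$ is within $3\gamma$ of its representative both in $L_2(P)$ and in $L_2(\PP_N)$. Means and $L_2$ distances are Lipschitz in these norms. Apply the strong law to the representatives and let $\gamma\downarrow0$. Convergence in outer mean follows because $\PP_NF^2$ is uniformly integrable.
\end{proof}

The usual symmetrization inequality bounds an outer expectation by the quantity in D. The next lemma bounds an \emph{inner} expectation by the quantity in CD. Its proof treats the observations as a sample from a much larger finite population, inside which Fubini's theorem is available. Put
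\[
T_m(\D):=\max_{j\le m}\Big\|\sum_{i\le j}(\delta_{Z_i}-P)\Big\|_\D .
\]

\begin{lem}[Inner symmetrization]\label{L:inner}
Assume that $E^*\|\PP_N-P\|_\F\to0$. For difference classes $\D_1,\dots,\D_r$ and constants $c_1,\dots,c_r\ge0$,
\[
E_*\sum_lc_lT_m(\D_l)\le4\sum_lc_lE^*\Gamma_m(\D_l).
\]
\end{lem}

\begin{proof}
Let $T:=\sum_lc_lT_m(\D_l)$, a function on $\ZZ^m$, and choose $T_*$ with $0\le T_*\le T$ everywhere. Let $I=(I_1,\dots,I_m)$ be independent uniform draws from $\{1,\dots,N\}$, and write $Z_I:=(Z_{I_1},\dots,Z_{I_m})$.

For a fixed population the $Z_{I_j}$ are i.i.d.\ with law $\PP_N$ on a finite probability space. Ordinary symmetrization and L\'evy's inequality each cost a factor $2$, and give
\[
E_IT_*(Z_I)\le E_IT(Z_I)\le\sum_lc_l\Big[4E_I\Gamma_m(\D_l)(Z_I)+2m\|\PP_N-P\|_\F\Big].
\]
With probability at least $1-m^2/N$ the indices are distinct, and for each such $I$ the vector $Z_I$ has law $P^m$. The left side is measurable, and its mean is at least $(1-m^2/N)ET_*$. Since $E_I$ is a finite average, the outer mean of the right side is at most
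\[
\sum_lc_l\Big[4E^*\Gamma_m(\D_l)+8m^3PF/N+2mE^*\|\PP_N-P\|_\F\Big].
\]
Let $N\to\infty$.
\end{proof}

The last lemma of this section makes inequalities for seminorms applicable to covers.

\begin{lem}\label{L:semi}
For each $\D$ and $N$ there is a measurable random seminorm $|\cdot|_\D^*$ on $\R^N$ which depends only on $Z_1,\dots,Z_N$ and is almost surely bounded by $\omega_N^*\|\cdot\|_2$. For every measurable random vector $a$, the variable $|a|_\D^*$ is the cover of $|a|_\D$.
\end{lem}

\begin{proof}
For $a\in\mathbb{Q}^N$ let $|a|_\D^*$ be the cover of $|a|_\D$. Outside one null set these variables are subadditive in $a$, absolutely homogeneous over $\mathbb{Q}$, and bounded by $\omega_N^*\|a\|_2$. They therefore extend by continuity to a seminorm. The last assertion holds for $\mathbb{Q}^N$-valued $a$, as one sees by restricting to the sets on which $a$ is constant. It follows for general $a$ by uniform approximation, because both seminorms have the measurable Lipschitz constant $\omega_N^*$.
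\end{proof}

\section{Symmetrization for conditional Poisson sampling}\label{S:cps}

Two independent CPS samples cannot exchange a single unit, since this would change their sizes. They can, however, exchange a pair of units. The resulting argument is a form of the duplication device familiar from correlation inequalities.

Let $0<c\le1$ and $N\ge2$. A random vector $W$ in $\R^N$ will be called \textbf{$c$-paired} if, for an independent copy $W'$,
\begin{equation}\label{E:pair}
W-W'\overset{d}{=}R+V,\qquad R:=\sum_{i\in A}\sigma_i(e_i-e_{\varphi(i)}),
\end{equation}
with the following ingredients. The random sets $A$ and $B$ are disjoint and have equal size. Given these sets, $\varphi:A\to B$ is a uniform bijection. The signs $\sigma$ are independent of $(A,B,\varphi,V)$. Finally, $P\{i\in A,\varphi(i)=j\}\ge c/N$ for all $i\ne j$.

\begin{lem}\label{L:pair}
For every CPS design and every seminorm on $\R^N$,
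\begin{equation}\label{E:sym}
E_d|S-\pi|\le2E_\sigma|\sigma| .
\end{equation}
If $L\le\pi_i\le1-L$ for all $i$, then $S-\pi$ is $(L^2/4)$-paired. For $N\ge3$ the bootstrap vector $M-\one$ is $c$-paired with an absolute constant $c$.
\end{lem}

\begin{proof}
Let $S'$ be an independent copy of $S$. Let $A:=\{i:S_i>S_i'\}$ and $B:=\{i:S_i<S_i'\}$, and let $\varphi:A\to B$ be a uniform bijection. The probability of a pair $(s,s')$ of samples of size $n$ depends only on $s+s'$. Hence, given $S+S'$ and the unordered pairs $\{i,\varphi(i)\}$, all ways of assigning one member of each pair to $S$ are equally likely. This proves (\ref{E:pair}) with $V=0$. Jensen's inequality and contraction give $E_d|S-\pi|\le E|R|\le2E_\sigma|\sigma|$.

The representation also shows that $2\operatorname{Cov}(S_i,S_j)=ER_iR_j\le0$ for $i\ne j$. Consequently
\[
P\{i\in A,j\in B\}=P\{S_i=1,S_j=0\}P\{S_i=0,S_j=1\}\ge\pi_i(1-\pi_i)\pi_j(1-\pi_j).
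\]
The last product is at least $L^2/4$. On this event $\varphi(i)=j$ has conditional probability at least $1/N$.

For the bootstrap, $M-M'=\sum_k(e_{I_k}-e_{I_k'})$ with $2N$ independent uniform draws. Call $k$ isolated if each of the values $I_k$ and $I_k'$ occurs only once among these draws. Exchanging $I_k$ with $I'_k$ preserves the joint law and the set of isolated indices. Let $A$ and $B$ consist of the $I_k$ and the $I_k'$ with $k$ isolated, put $\varphi(I_k):=I_k'$, and let $V$ be the sum of the other terms. Then (\ref{E:pair}) holds, and $\varphi$ is uniform by invariance under relabelling. Moreover $P\{i\in A,\varphi(i)=j\}=N^{-1}(1-2/N)^{2N-2}$.
\end{proof}

\begin{lem}\label{L:lower}
Let $W$ be $c$-paired and put $c_1:=c/256$.
\begin{itemize}
\item[(i)] If a seminorm satisfies $|\cdot|\le\omega\|\cdot\|_2$ and $P\{|W|>t\}\le c_1$, then $E_\sigma|\sigma|\le(t+\omega)/c_1$.
\item[(ii)] If $v\in\R^N$ has average $\bar v$ and $P\{|\langle W,v\rangle|>t\}\le c_1$, then $\|v-\bar v\one\|_2\le t/c_1$.
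\end{itemize}
\end{lem}

\begin{proof}
Let $H:=E_\sigma|R|$. Result \ref{R:rad} and the Paley--Zygmund inequality give $P_\sigma\{|R|\ge H/2\}\ge1/8$. Since $R$ is symmetric and $2|R|\le|V+R|+|V-R|$, it follows that $P_\sigma\{|R+V|\ge H/2\}\ge1/16$. Therefore
\begin{equation}\label{E:H}
P\{H>4t\}\le16P\{|W-W'|>2t\}\le32c_1 .
\end{equation}

(i) Write $\Gamma:=E_\sigma|\sigma|$. Since $H\le2\Gamma$, (\ref{E:H}) gives $EH\le4t+c\Gamma/4$. On the other hand, the average of $R$ over $\varphi$ is
\[
\sum_{i\in A}\sigma_ie_i-\Big(\sum_{i\in A}\sigma_i\Big)\frac{1}{|B|}\sum_{j\in B}e_j ,
\]
where the second vector is zero if $B$ is empty. That vector has expected Euclidean norm at most $1$. Also $P\{i\in A\}\ge c/2$. Jensen's inequality and contraction yield
\[
EH\ge E_\sigma\Big|\sum_iP\{i\in A\}\sigma_ie_i\Big|-\omega\ge c\Gamma/2-\omega .
\]
Thus $c\Gamma/4\le4t+\omega$.

(ii) Use (\ref{E:H}) for the seminorm $|\langle\cdot,v\rangle|$. Let $\varrho:=\|v-\bar v\one\|_2$ and $\Lambda:=\sum_{i\in A}(v_i-v_{\varphi(i)})^2$. Then $\Lambda\le2\varrho^2$, and $\Lambda\le2H^2$ by Result \ref{R:rad}. Hence
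\[
2c\varrho^2=\frac cN\sum_{i\ne j}(v_i-v_j)^2\le E\Lambda\le32t^2+c\varrho^2/4,
\]
which implies the claim.
\end{proof}

\section{Weak convergence theorems for CPS designs and for the bootstrap}\label{S:main}

\subsection{Necessary and sufficient conditions}

A design of fixed size cannot detect a function for which $h(Z_i)/\pi_i$ is constant over the population. In the next lemma this blind spot is removed by comparing the population sizes $N$ and $2N$.

\begin{lem}\label{L:nec}
Let $\HH_N$ be the bootstrap process or the HTEP of a regular sequence of CPS designs.
\begin{itemize}
\item[(i)] If for every $\epsilon>0$ some difference class satisfies $\limsup_NE^*P_d\{\|\HH_N\|_\D>\epsilon\}\le\epsilon$, then CD holds.
\item[(ii)] If for every $\epsilon>0$ some difference class satisfies $\limsup_NP^*\{\|\HH_N\|_\D>\epsilon\}\le\epsilon$, then D holds.
\end{itemize}
\end{lem}

\begin{proof}
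Write $\sqrt N\HH_Nh=\sum_iW_ih(Z_i)/\pi_i$, with $\pi_i:=L:=1$ in the bootstrap case. By Lemma \ref{L:pair}, $W$ is $c$-paired for a fixed $c$ and all large $N$. Fix a small $\epsilon$ and a corresponding $\D$. The means $Pf$ are bounded, so the partition can be refined to achieve $|Ph|\le\epsilon$ on $\D$. Constants below do not depend on $\epsilon$ or $N$.

(i) Let $B_N\subset\ZZ^N$ be the set where $P_d\{\|\HH_N\|_\D>\epsilon\}>c_1$. Its outer probability is at most $\epsilon/c_1+o(1)$.

Consider a population of size $2N$ outside $B_{2N}$. For $h\in\D$ put $v_i:=h(Z_i)/\pi_i$, $i\le2N$. Lemma \ref{L:lower}(ii) gives $\|v-\bar v\one\|_2\le K\epsilon\sqrt N$ with $K:=\sqrt2/c_1$. Let $\PP_N'$ be the empirical measure of $Z_{N+1},\dots,Z_{2N}$. Averaging $h(Z_i)=\pi_i\bar v+\pi_i(v_i-\bar v)$ over the second half shows that $L|\bar v|\le|\PP_N'h|+K\epsilon$. Since $|h(Z_i)|\le|v_i|$, it follows that outside $B_{2N}$
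\begin{equation}\label{E:ghost}
|\PP_N'h|\le2\epsilon\quad\Longrightarrow\quad(\PP_Nh^2)^{1/2}\le|\bar v|+K\epsilon\le K'\epsilon,
\end{equation}
where $K':=K+(2+K)/L$.

Now let $z\in\ZZ^N$ be a point at which $\omega_N>K'\epsilon\sqrt N$. Choose $h\in\D$ with $(\PP_Nh^2)^{1/2}>K'\epsilon$ at $z$. By (\ref{E:ghost}), the section of $B_{2N}$ at $z$ contains the measurable set $\{|\PP_N'h|\le2\epsilon\}$. By Chebyshev's inequality this set has probability at least $1-4PF^2/(N\epsilon^2)$, which exceeds $1/2$ for large $N$. Fubini's theorem, applied to a measurable cover of $B_{2N}$, gives
\begin{equation}\label{E:omega}
P\{\omega_N^*>K'\epsilon\sqrt N\}\le2P^*(B_{2N})\le2\epsilon/c_1+o(1).
\end{equation}

Apply Lemma \ref{L:lower}(i) to the seminorm $a\mapsto|(a_i/\pi_i)_i|_\D$, which is bounded by $L^{-1}\omega_N\|a\|_2$. By contraction its Rademacher average is at least $\Gamma_N(\D)$. Thus $U:=\Gamma_N(\D)^*/\sqrt N$ satisfies
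\[
p:=P\{U>C\epsilon\}\le3\epsilon/c_1+o(1).
\]
Dropping the $i$th term changes $U$ by at most $2F(Z_i)/\sqrt N$, so $\operatorname{Var}U\le4PF^2$ by Result \ref{R:ES}. Hence
\[
EU\le C\epsilon+\sqrt p\,\big(EU+2(PF^2)^{1/2}\big).
\]
For small $\epsilon$ this gives $\limsup_NEU=O(\sqrt\epsilon)$, which proves CD.

(ii) The hypothesis implies that of (i) with the same $\D$, so (\ref{E:omega}) holds. Repeat the last paragraph with the measurable seminorm of Lemma \ref{L:semi}. The set $B_N$ is now the set where $P_d\{|(W_i/\pi_i)_i|^*_\D>\epsilon\sqrt N\}>c_1$, and $U:=E_\sigma|\sigma|_\D^*/\sqrt N$. The same bounds hold, and $EU$ is the quantity in D.
\end{proof}

\begin{thm}[Conditional weak convergence]\label{T:cond}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $\F$ is conditionally Donsker.
\item[(ii)] For every sequence of CPS designs with inclusion probabilities bounded away from zero, the HTEPs satisfy the almost sure version of FA.
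\item[(iii)] For some regular sequence of CPS designs, the HTEPs satisfy the probability version of FA.
\item[(iv)] The bootstrap process satisfies oasCWC, with a $P$-Brownian bridge as limit.
\item[(v)] The bootstrap process satisfies opCWC.
\end{itemize}
In particular, for a regular sequence which satisfies CWCM in probability (almost surely), opCWC (oasCWC) holds if and only if $\F$ is conditionally Donsker.
\end{thm}

\begin{proof}
If $\pi_i\ge L$, then (\ref{E:sym}) and contraction give
\begin{equation}\label{E:upper}
E_d\|\GG_N'\|_\D\le2L^{-1}N^{-1/2}\Gamma_N(\D).
\end{equation}
Lemma \ref{L:as} with $\xi=\sigma$ and Markov's inequality show that (i) implies (ii). Simple random sampling with $n=\lfloor N/2\rfloor$ shows that (ii) implies (iii).

For the bootstrap, the Poissonization inequality \cite[Lemma 3.6.6]{vdVW} states that $E_d|M-\one|_\D\le4E_\xi|\xi|_\D$ for every population. Here each $\xi_i$ is a difference of two independent Poisson variables with mean $1/2$. Lemma \ref{L:as} and Result \ref{R:cwc} therefore show that (i) implies (iv), and (iv) implies (v).

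Each of (iii) and (v) gives the probability version of FA. This implies the hypothesis of Lemma \ref{L:nec}(i), and hence (i). The last assertion follows from Result \ref{R:cwc}.
\end{proof}

\begin{rem}
By Corollary \ref{C:GC} and Theorem \ref{T:cond}, the Glivenko--Cantelli condition in \cite[Theorem 6]{P19} is necessary for regular designs. The entropy condition is not needed, because all Donsker classes are covered. Small inclusion probabilities can be handled too. If $\pi_i\ge Lw(X_i)$ for a positive measurable function $w$, then (\ref{E:upper}) holds with $\D/w$ on the right side. So FA holds whenever $P(F/w)^2<\infty$ and $\F/w$ is conditionally Donsker.
\end{rem}

\begin{thm}[Unconditional weak convergence]\label{T:uncond}
Consider a regular sequence of CPS designs which satisfies CWCM. Then $\GG_N'$ converges weakly in $l^\infty(\F)$ to a tight limit if and only if $\F$ is Donsker.
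\end{thm}

\begin{proof}
CWCM implies convergence of the marginals. Applying (\ref{E:sym}) and contraction to the seminorm of Lemma \ref{L:semi} gives
\[
E^*\|\GG_N'\|_\D\le2L^{-1}N^{-1/2}E_\sigma E^*|\sigma|_\D .
\]
Sufficiency now follows from Result \ref{R:wc}. Necessity follows from Result \ref{R:wc} and Lemma \ref{L:nec}(ii).
\end{proof}

\subsection{Unconditional consequences of conditional weak convergence}

A set $\Omega_0\subset\ZZ^\infty$ of outer probability one carries the trace probability $P_0(A\cap\Omega_0):=P^\infty(A)$. Under $P_0$ the $Z_i$ are still i.i.d.\ with law $P$, and every measurable statistic keeps its distribution.

\begin{thm}[Central limit theorem outside an inner null set]\label{T:inner}
Let $\F$ be conditionally Donsker. Then there is a set $\Omega_0\subset\ZZ^\infty$, whose complement has inner probability zero, such that
\[
\GG_N\rightsquigarrow\GG\quad\text{in }l^\infty(\F)\text{ under }P_0,
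\]
where $\GG$ is a tight $P$-Brownian bridge.
\end{thm}

\begin{proof}
For $l\ge1$ choose difference classes $\D_l$ and integers $k_1<k_2<\cdots$ such that $E^*\Gamma_m(\D_l)\le4^{-l}\sqrt m$ for $m\ge2^{k_l}$. Divide the indices into the blocks $\{2^k,\dots,2^{k+1}-1\}$, $k\ge0$. Evaluate on the $k$th block the function
\[
U_k:=\sum_{l:\,k_l\le k}2^lT_{2^k}(\D_l).
\]
Corollary \ref{C:GC} and Lemma \ref{L:inner} give $E(U_k)_*\le4\cdot2^{k/2}$.

The set $A_k:=\{U_k\le(U_k)_*+1\}\subset\ZZ^{2^k}$ has outer probability one. Otherwise $(U_k)_*$ could be raised by $1$ on a measurable set of positive probability and would remain a minorant. Put $\Omega_0:=\prod_kA_k$. Give each $A_k$ its trace probability and form the product of these spaces. The inclusion of this product into $\ZZ^\infty$ is measurable and has law $P^\infty$. Every measurable superset of $\Omega_0$ therefore has probability one.

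Fix $l$ and let $2^K\le N<2^{K+1}$. At every point of $\Omega_0$,
\[
\sqrt N\|\GG_N\|_{\D_l}\le\sum_{i<2^{k_l}}\big(2F(Z_i)+2PF\big)+2^{-l}\sum_{k\le K}\big((U_k)_*+1\big).
\]
The right side is measurable, and its mean is at most $O(1)+18\cdot2^{-l}\sqrt N$. The marginals of $\GG_N$ converge under $P_0$ because they are measurable. Markov's inequality and Result \ref{R:wc} complete the proof.
\end{proof}

Thus joint inference about model and design remains valid for every continuous statistic that is measurable.

\begin{cor}[Joint weak convergence of measurable statistics]
Let $\F$ be conditionally Donsker and let the HTEPs satisfy opCWC with limit $\GG'$. Let $\psi:l^\infty(\F)\times l^\infty(\F)\to\R$ be continuous, and assume that each $\psi(\GG_N,\GG_N')$ is measurable. Then $\psi(\GG_N,\GG_N')\rightsquigarrow\psi(\GG,\GG')$, with $\GG$ and $\GG'$ independent.
\end{cor}

\begin{proof}
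Let $u$ be a bounded continuous function of $\psi$. Let $h\le u$ be bounded and Lipschitz, and put $\bar h(z):=Eh(z,\GG')$. By opCWC, $E_dh(\GG_N,\GG_N')-\bar h(\GG_N)\to0$ in outer probability. The measurable function $E_du(\GG_N,\GG_N')$ has the same mean under $P_0$ as under $P^\infty$. Theorem \ref{T:inner} therefore gives
\[
\liminf_NEu(\GG_N,\GG_N')\ge E\bar h(\GG)=Eh(\GG,\GG').
\]
Let $h$ increase to $u$, and then replace $u$ by $-u$.
\end{proof}

The next theorem reduces the measurability hypotheses in the bootstrap converse to a condition on one real sequence. The use of small balls is suggested by the criterion of Ledoux and Talagrand \cite{LT88} for the central limit theorem in Banach spaces.

\begin{thm}[Gin\'e--Zinn theorem under a minimal hypothesis]\label{T:KS}
The class $\F$ is Donsker if and only if it is conditionally Donsker and the real sequence $\|\GG_N\|_\F$ is asymptotically measurable, that is,
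\[
E^*g(\|\GG_N\|_\F)-E_*g(\|\GG_N\|_\F)\to0\quad\text{for every bounded continuous }g.
\]
\end{thm}

\begin{proof}
Necessity holds because D implies CD and weak convergence implies asymptotic measurability.

For sufficiency, fix $\epsilon>0$ and a continuous $g$ on $[0,\infty)$ with $I_{[0,\epsilon/2]}\le g\le I_{[0,\epsilon]}$. Outer means under $P^\infty$ dominate those under $P_0$. Theorem \ref{T:inner} and asymptotic measurability therefore give
\[
\liminf_NP_*\{\|\GG_N\|_\F\le\epsilon\}\ge\beta:=P\{\|\GG\|_\F\le\epsilon/2\}.
\]
A tight centred Gaussian law charges every ball around zero, so $\beta>0$. Consequently, for every difference class,
\begin{equation}\label{E:ball}
\liminf_NP\{\|\GG_N\|_\D^*\le2\epsilon\}\ge\beta .
\end{equation}

Next it will be shown that this cover is concentrated. Let $T:=\sqrt N\|\GG_N\|_\D$ and choose a finite version of $T^*$ with $T^*\ge T$ everywhere. Let $T^{*(i)}$ be $T^*$ evaluated with $Z_{N+i}$ in place of $Z_i$. For each $h\in\D$,
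\[
\big(\sqrt N|\GG_Nh|-T^{*(i)}\big)^+\le|h(Z_i)-h(Z_{N+i})| .
\]
Square, sum over $i$ and take the supremum over $h$. This shows that $t=T$ satisfies
\[
\sum_{i\le N}\big[(t-T^{*(i)})^+\big]^2\le2(\omega_{2N}^*)^2 .
\]
The solutions $t$ form a half-line, whose right endpoint is a measurable majorant of $T$. Hence $t=T^*$ is a solution too, almost surely. Result \ref{R:ES} and Corollary \ref{C:GC} now give
\[
\limsup_N\operatorname{Var}\|\GG_N\|_\D^*\le\limsup_N\frac2NE(\omega_{2N}^*)^2\le4\sup_{h\in\D}Ph^2 .
\]
Since $\F$ is totally bounded in $L_2(P)$, there is a $\D$ with $\sup_{h\in\D}Ph^2\le\epsilon^2\beta$. Chebyshev's inequality and (\ref{E:ball}) then force $\limsup_NE^*\|\GG_N\|_\D\le4\epsilon$. By Result \ref{R:wc}, $\F$ is Donsker.
\end{proof}

\section{Conditional weak convergence without unconditional weak convergence}\label{S:ex}

In this section $\mathcal{Y}=\R$, the space $\mathcal{X}$ is Polish, $P$ is a Borel law and $P_y$ is the law of $Y_1$. The construction is a transfinite selection of the kind used for Bernstein sets. Related constructions occur in the theory of stable sets of functions; see \cite{Tal84} and \cite[Section 465]{Fremlin}. The feature needed here is that large sets are forced to have small diameter.

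\begin{thm}\label{T:example}
Let $\tau_N\to0$ be any positive sequence. There is a family $\CC$ of pairwise disjoint finite subsets of $\R$ such that the Vapnik--Chervonenkis class
\[
\F:=\{I(y\le t):t\in\R\}\cup\{I(y\in C):C\in\CC\}
\]
has the following properties.
\begin{itemize}
\item[(i)] For every $P$, the class $\F$ is conditionally Donsker.
\item[(ii)] If $P_y$ is not purely atomic, then for every regular sequence of CPS designs
\[
P^*\{\|\GG_N'\|_\F\ge\tau_N\sqrt N\}\to1\qquad\text{and}\qquad P^*\{\|\PP_N-P\|_\F\ge\tau_N\}\to1 .
\]
\end{itemize}
\end{thm}

\begin{proof}
\emph{Construction.} Choose a nonincreasing sequence $r_k\in(0,1]$ with $r_k\to0$, $kr_k\to\infty$ and $r_k/\tau_k\to\infty$. Put
\[
\Delta_k:=\{x\in\R^k:\max_{i,j}|x_i-x_j|\le r_k\}.
\]
Let $\mathfrak{B}$ be the set of triples $b=(k,\mu,K)$ in which $k\ge1$, $\mu$ is a nonatomic Borel law on $\R$, and $K\subset\Delta_k$ is compact with $\mu^k(K)>0$. This set has the cardinality $\mathfrak{c}$ of the continuum. Well-order it so that each element has fewer than $\mathfrak{c}$ predecessors.

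Choose recursively a point $x_b\in K$ whose coordinates are distinct and have not been used before. To see that this is possible, consider the first coordinates at which the section of $K$ has positive $\mu^{k-1}$-measure. By Fubini's theorem they form a Borel set of positive $\mu$-measure. This set is uncountable, so it has cardinality $\mathfrak{c}$ and contains an unused number. Fix that number and repeat the argument inside the section. Let $\CC$ consist of the sets of coordinates of the points $x_b$. The family $\CC$ shatters no two-point set, so $\F$ is a Vapnik--Chervonenkis class.

\emph{Proof of (i).} Let $E$ be the set of atoms of $P_y$, and apply $\PP_N$ to subsets of $\R$ through the $Y_i$. Given $\theta>0$, choose a finite $E_0\subset E$ with $P_y(E\setminus E_0)\le\theta$. Choose $k_0$ so that $P_y(I\setminus E)\le\theta$ for all intervals $I$ of length $r:=r_{k_0}$. Only finitely many members of $\CC$ meet $E_0$. Let each of them be a cell, and let the other members form one cell $\CC_0$.

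Almost surely no value outside $E$ is observed twice. A member of $\CC$ either has fewer than $k_0$ points or has diameter at most $r$. Hence, almost surely,
\[
\sup_{C\in\CC_0}\PP_N(C)\le\theta_N:=\PP_N(E\setminus E_0)+\frac{k_0}N+2\sup_{j\in\mathbb{Z}}\PP_N\big([jr,jr+r)\setminus E\big).
\]
The variables $\theta_N$ are measurable and bounded, and $\limsup_N\theta_N\le3\theta$ almost surely. By disjointness, the counts $n_C:=N\PP_N(C)$ have sum at most $N$. A sum of $n$ independent signs has fourth moment at most $3n^2$. Therefore
\[
E_\sigma\sup_{C\in\CC_0}\Big|\sum_{i\le N:\,Y_i\in C}\sigma_i\Big|\le\Big(3\sum_{C\in\CC_0}n_C^2\Big)^{1/4}\le(3\theta_N)^{1/4}\sqrt N .
\]
Since $\theta$ is arbitrary, the indicators of $\CC$ satisfy CD. The half-lines form a Donsker class, and CD is preserved by finite unions.

\emph{Proof of (ii).} Let $\mu$ be $P_y$ conditioned on $\R\setminus E$. The construction has the following property.

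\begin{itemize}
\item[$(*)$] Let $J$ be a set of $k\ge1$ indices. Let $B$ be an event of positive probability on which $(Y_i)_{i\in J}\in\Delta_k\cap(\R\setminus E)^k$. Then $B$ contains a point at which $\{Y_i:i\in J\}\in\CC$.
\end{itemize}

Indeed, the underlying probability space is Polish, so $B$ contains a compact set of positive probability. Its image $K$ under $(Y_i)_{i\in J}$ is compact and satisfies $\mu^k(K)>0$. Thus $b=(k,\mu,K)$ belongs to $\mathfrak{B}$, and $x_b$ lies in the image.

Some unit interval has mass $a>0$ outside $E$. Hence there is an interval $I_N$ of length $r_N$ with $P_y(I_N\setminus E)\ge ar_N/2$. Let $m_N$ be the number of $i\le N$ with $Y_i\in I_N\setminus E$. Let $B_N$ be the event that $m_N\ge2\tau_NN/L$ and that no value outside $E$ is observed twice. The choice of $r_N$ gives $P(B_N)\to1$.

Split these $m_N$ units into the sampled and the unsampled ones, and let $J$ be the larger group, taking the sampled one in case of a tie. Then $(Y_i)_{i\in J}\in\Delta_{|J|}$, because $r_N\le r_{|J|}$. Apply $(*)$ separately to each possible value of $J$. It follows that the set
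\[
B_N':=B_N\cap\big\{\{Y_i:i\in J\}\in\CC\big\}
\]
meets every measurable subset of $B_N$ of positive probability. Hence $P^*(B_N')=P(B_N)$.

At a point of $B_N'$, let $f$ be the indicator of $\{Y_i:i\in J\}$. Then $f\in\F$, $Pf=0$ and $\PP_Nf=|J|/N\ge\tau_N$. The numbers $S_i/\pi_i-1$ with $i\in J$ have a common sign and absolute value at least $L$. So $|\GG_N'f|\ge L|J|/\sqrt N\ge\tau_N\sqrt N$.
\end{proof}

\begin{cor}[Pasquazzi's conjecture]
Take $\tau_N=N^{-1/4}$ in Theorem \ref{T:example}, and let $P_y$ not be purely atomic. Consider simple random sampling with $n/N\to\alpha\in(0,1)$, or any other regular sequence of CPS designs for which CWCM holds almost surely. Then the HTEPs satisfy oasCWC, but they do not converge weakly and are not asymptotically measurable. The bootstrap process also satisfies oasCWC, although $\F$ is not Donsker.
\end{cor}

\begin{proof}
The conditional statements follow from Theorems \ref{T:cond} and \ref{T:example}(i). By Theorem \ref{T:example}(ii), neither $\|\GG_N'\|_\F$ nor $\|\GG_N\|_\F$ is bounded in outer probability. Finally, for $h\in BL_1(l^\infty(\F))$,
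\[
E_*h(\GG_N')\le E^*E_dh(\GG_N')\le E^*h(\GG_N').
\]
So asymptotic measurability and oasCWC together would imply weak convergence.
\end{proof}

\begin{rem}
Repeat the construction with $\Delta_k=\R^k$, and let $P_y$ be nonatomic. Property $(*)$ then gives $\|\PP_N-P\|_\F^*=1$ almost surely. By Corollary \ref{C:GC} and Theorem \ref{T:cond}, opCWC fails for every regular sequence of designs. The class is still a bounded Vapnik--Chervonenkis class. This confirms the suspicion in \cite[Remark 6]{P19} that the uniform entropy condition alone is not sufficient.
\end{rem}

\section{Extensions for definable function classes}\label{S:def}

It remains to ask how explicit a counterexample can be. Consider classes $\{f(t,\cdot):t\in T\}$, where $T$ is a subset of a Polish space $\Theta$, the function $f:\Theta\times\R\to[0,1]$ is Borel, and $P$ is a Borel law on $\R$.

Two facts from set theory will be used; see \cite{MS} and \cite[Chapters 25 and 26]{Jech}. Recall that the $\boldsymbol{\Sigma}^1_2$ sets are the projections of coanalytic sets. First, Martin's axiom together with the negation of the continuum hypothesis implies that all $\boldsymbol{\Sigma}^1_2$ sets are universally measurable. Second, the axiom of constructibility implies that $\R$ has a well-ordering $\prec$ of type $\omega_1$ for which the relation ``the sequence $(u_j)$ enumerates $\{u:u\preceq v\}$'' is $\boldsymbol{\Sigma}^1_2$. Each of these two hypotheses is consistent with ZFC if ZFC is consistent.

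\begin{thm}\label{T:ZFC}
If $T$ is analytic, every conditionally Donsker class of the above form is Donsker. The same statement for coanalytic $T$ is neither provable nor refutable in ZFC, provided ZFC is consistent.
\end{thm}

\begin{proof}
The function $|\GG_Nf(t,\cdot)|$ is jointly Borel in $t$ and the observations. The set $\{\|\GG_N\|_\F>a\}$ is therefore analytic if $T$ is analytic, and $\boldsymbol{\Sigma}^1_2$ if $T$ is coanalytic. Whenever these sets are universally measurable, Theorem \ref{T:KS} applies. This proves the first assertion, which is the classical Suslin case of \cite{GZ}. It also proves the coanalytic statement under Martin's axiom and the negation of the continuum hypothesis.

Now assume the axiom of constructibility, and take $\tau_N=N^{-1/4}$. The set $\mathfrak{B}$ and the set of finite real tuples are uncountable standard Borel spaces. Transfer $\prec$ to both by Borel isomorphisms. Carry out the construction of Theorem \ref{T:example} along $\prec$, always taking for $x_b$ the least admissible tuple.

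By transfinite induction, a tuple $x$ is one of the $x_b$ if and only if there are sequences $(b_j)_{j\ge0}$ and $(x_j)_{j\ge0}$ with these properties:
\begin{itemize}
\item $x=x_0$, and $(b_j)$ enumerates $\{b:b\preceq b_0\}$;
\item each $x_j$ is the least tuple in the compact set of $b_j$ whose coordinates are distinct and avoid those of every $x_i$ with $b_i\prec b_j$.
\end{itemize}
Both $\prec$ and its negation are $\boldsymbol{\Sigma}^1_2$. By the enumeration property, a quantifier over all predecessors of a point can be replaced by an existential real quantifier followed by a quantifier over the integers. The class $\boldsymbol{\Sigma}^1_2$ is closed under these operations. Hence $\{x_b:b\in\mathfrak{B}\}$ is $\boldsymbol{\Sigma}^1_2$, so it is the projection of a coanalytic set $T$ of pairs $(x,u)$.

Put $f((x,u),y):=I(y\text{ is a coordinate of }x)$. The resulting class consists of the indicators of $\CC$. By the proof of Theorem \ref{T:example}, under the uniform law on $[0,1]$ it is conditionally Donsker and not Donsker.
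\end{proof}

\end{document}
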